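\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{implementation}{Implementation}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rk}{\operatorname{rk}}

\title{The sensitivity cost of implementing a query in finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When noise is added to the computed answer of a query, differential privacy depends on the sensitivity of the computed function. Gazeau, Miller and Palamidessi noted that an implementation error $\delta$ raises a sensitivity $\Delta$ to at most $\Delta+2\delta$. We study how much of this increase can be avoided, for the worst query, by a deterministic implementation which may inspect the whole database and make any uniformly bounded error. Databases are adjacent when one record is added or removed. Using structural Ramsey theory, we construct, for every norm and every discrete format of finite covering radius, a query on which no implementation beats those that see only the true answer and the number of records. We then obtain tight bounds. On the grid $\Z^m$ with the $L_p$ norm, $p<\infty$, the optimal sensitivity is exactly $\lceil m/2\rceil^{1/p}$ when $0<\Delta\le 2^{1/p-1}$. For every $\Delta>0$, it is $\Delta+\Theta(m)$ in $L_1$ ($m\ge3$) and $\Delta+\Theta(\sqrt m)$ in $L_2$ ($m\ge2$). Finally, for suitable Euclidean lattices of high dimension and large $\Delta$, the unavoidable increase is arbitrarily close to twice the maximal error of nearest rounding.
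\end{abstract}

\section{Introduction}

A machine cannot store the exact answer to a real-valued query $f$. It computes instead a function $f'$ whose values are representable, and noise added to the result must be calibrated to the sensitivity $\Delta_{f'}$ of this function. Gazeau, Miller and Palamidessi \cite{GMP} accordingly express their guarantee of differential privacy in terms of $\Delta_{f'}$. Their Remark~1 relates it to the ideal sensitivity by
\begin{equation}\label{eq:gmp}
\Delta_{f'}\le\Delta_f+2\delta_f,
\end{equation}
where $\delta_f$ bounds the distance between $f$ and $f'$. The other source of error that they consider, the generation of the noise, can be eliminated by exact discrete sampling when fair random bits are available \cite{CKS}. Such noise still has to be added to a discrete answer, so the term $2\delta_f$ remains. It is not always small.

\begin{example}\label{ex:nearest}
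Let the answers be vectors of $\R^m$, and round each coordinate to the nearest integer. Suppose that one record moves all the coordinates from just below $1/2$ to just above $1/2$. The ideal sensitivity may be as small as we like, yet the rounded answer moves by $m$ in the $L_1$ norm and by $\sqrt m$ in the $L_2$ norm.
\end{example}

This example only shows that one implementation is bad. A programmer could choose another rounding rule, and could accept a much larger error in exchange for a smaller sensitivity. More importantly, an implementation need not be a function of the true answer: it has access to the records. This access does help. We will see that every sum query with Euclidean sensitivity $\Delta\ge m$ has an integer implementation with bounded error and sensitivity at most $\Delta+6$ (Example~\ref{ex:sum}). A lower bound for rounding rules is therefore not, by itself, a lower bound for implementations.

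In this paper we prove lower bounds for all deterministic implementations with bounded error. Our main theorem provides a query on which any such implementation can be converted, with no loss of sensitivity or accuracy, into a rule of the form $f'(D)=r_{|D|}(f(D))$ that works for every query. The least sensitivity $\Delta^*$ that can be guaranteed for queries of sensitivity $\Delta$ thus becomes a geometric quantity, which we estimate in three settings.
\begin{itemize}
\item On $\Z^m$ with the $L_p$ norm, $1\le p<\infty$, we have $\Delta^*=\lceil m/2\rceil^{1/p}$ for $0<\Delta\le2^{1/p-1}$. The optimal implementation uses the parity of the number of records. For $p=1$ and even $m$, it halves the sensitivity of nearest rounding with the same error bound.
\item On $\Z^m$ we have $\Delta^*-\Delta=\Theta(m^{1/p})$ uniformly in $\Delta>0$, for $p=1$, $m\ge3$ and for $p=2$, $m\ge2$.
\item On a Euclidean lattice of dimension $m\ge2$ we have $\Delta^*-\Delta\ge2\rho-o(1)$ as $\Delta\to\infty$, where $\rho$ is the radius of a ball with the volume of a lattice cell. For good covering lattices of high dimension, this matches the bound that \eqref{eq:gmp} gives for nearest rounding, including the factor $2$.
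\end{itemize}

These are worst-case results, and our hard query uses very large databases. They concern mechanisms which, as in \cite{GMP}, first compute a deterministic representable answer. They do not restrict randomized rounding, or mechanisms that discretize only after perturbing the exact answer \cite{Haney,KP}.

\subsection{Related work}

Mironov \cite{Mironov} pointed out that floating-point summation can increase sensitivity. Casacuberta, Shoemate, Vadhan and Wagaman \cite{CSVW} turned this into attacks on existing libraries and proposed repairs. Their lower bounds concern particular algorithms for scalar sums. For vector sums, Kairouz, Liu and Steinke \cite{KLS} limit the increase by conditional randomized rounding of each record, with an error that grows with the number of records. Canonne, Su and Vadhan \cite{CSV} relate privacy to deterministic rounding, but they study the number of values taken near a point rather than the distances between them. We know of no earlier lower bound on the increase of sensitivity that grows with the dimension and covers all implementations.

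Randomized mechanisms can often be made oblivious by averaging over databases \cite{GRS}. This is not available here, since an average of representable answers need not be representable. The use of Ramsey's theorem to remove the dependence of an algorithm on the names of its inputs is classical \cite{Yao,NS}. The closest application is that of Berger, Kuszmaul, Polak, Tidor and Wein \cite{Berger}, who bound from below the switching cost of assignments of workers to a set of tasks. Our query is not given in advance. The difficulty is to build one that hides the contribution of each record, and that is defined on all databases without any increase of its sensitivity.

\subsection{Plan of the paper}

Section~\ref{sec:prelim} collects the notation and the classical results that we use. Section~\ref{sec:main} defines $\Delta^*$ and states the main theorem. Sections~\ref{sec:grid} and~\ref{sec:lattice} apply it to fixed-point numbers and to Euclidean lattices, and Section~\ref{sec:concl} concludes. The three longer proofs are given in full in the appendices.

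\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Distances and formats}

We fix a norm $\|\cdot\|$ on $\R^m$, with closed unit ball $B$, and write $\lambda$ for the Lebesgue measure. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\begin{definition}[Format]
A \emph{format} is a set $F\subseteq\R^m$ that has finitely many points in each bounded set, and whose \emph{covering radius} $\mu=\sup_x\min_{z\in F}\|x-z\|$ is finite.
\end{definition}

Fixed-point numbers correspond to $F=\Z^m$, the unit being the last digit. In the $L_p$ norm, $\mu=m^{1/p}/2$.

A \emph{direction} is a unit vector when the norm is $L_2$, and an element of $\{-1,1\}^m$ when it is $L_1$. In both cases $|\ip uy|\le\|y\|$ for every direction $u$. Minkowski's first inequality for mixed volumes \cite[Section~7.2]{Schneider}, applied to these two balls, says that every compact convex set $W$ satisfies
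\begin{equation}\label{eq:mink}
\operatorname*{avg}_u\ \max_{y\in W}\ip uy\ \ge\ \bigl(\lambda(W)/\lambda(B)\bigr)^{1/m},
\end{equation}
where the average is uniform over the directions.

\subsection{Ramsey theory}

Fix a finite alphabet with a blank symbol, and an integer $N$. A \emph{labelled set} is a finite linearly ordered set in which every nonempty subset of size at most $N$ carries a symbol. Its subsets are again labelled sets. Isomorphisms preserve the order and the labels.

\begin{theorem}[Ne\v{s}et\v{r}il--R\"odl \cite{NR}, Abramson--Harrington \cite{AH}]\label{thm:ramsey}
For every labelled set $H$ and integer $c$ there is a labelled set $U$ with the following property. Whenever the subsets of $U$ are colored with $c$ colors, there is a copy of $H$ in $U$ within which isomorphic subsets have the same color.
\end{theorem}

The usual statement \cite[Theorem~2.7]{HK} concerns ordered relational structures, two colors and one isomorphism type. To get the form above, use one relation on increasing tuples for each size and nonblank symbol, and iterate over the colors and over the types occurring in $H$. A subset of $U$ is declared blank unless it lies in exactly one of these relations.

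\subsection{Invariant means}

Every abelian group has an \emph{invariant mean}: a positive linear functional $\E$ on all bounded real functions, invariant under translations, with $\E1=1$ \cite{Greenleaf}. We use one on $\Z\times\R^m$, which spares us any assumption of measurability.

\section{Sensitivity of the implemented query}\label{sec:main}

\subsection{The standard implementation}

A \emph{database} is any finite subset of a universe of records. Two databases are \emph{adjacent}, written $D\sim D'$, if $|D\triangle D'|=1$. A \emph{query} $f$ maps databases to $\R^m$, and its sensitivity is $\Delta_f=\sup_{D\sim D'}\|f(D)-f(D')\|$.

\begin{definition}[Optimal sensitivity]
An \emph{implementation} of $f$ is a query $f'$ with values in $F$ whose \emph{error} $\sup_D\|f'(D)-f(D)\|$ is finite. For $\Delta>0$ we put
\[
\Delta^*=\sup_{f:\ \Delta_f\le\Delta}\ \inf\{\Delta_{f'} : f'\text{ is an implementation of }f\}.
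\]
\end{definition}

The error may depend on the query, and $f'$ need not be efficiently computable. The link with privacy is direct. If $X$ has density proportional to $e^{-\epsilon\|x\|/\Delta}$, then the best privacy parameter of $f'(D)+X$ is exactly $\epsilon\Delta_{f'}/\Delta$. The same holds for the corresponding discrete noise when $F$ is a lattice.

\begin{implementation}[Nearest rounding]
Return a point of $F$ closest to $f(D)$.
\end{implementation}

Its error is at most $\mu$, so \eqref{eq:gmp} gives
\begin{equation}\label{eq:upper}
\Delta^*\le\Delta+2\mu .
\end{equation}

\subsection{Implementations that use the records}

Sums are the natural candidates for a lower bound, but they do not give the right one.

\begin{example}\label{ex:sum}
Let $F=\Z^m$ and $f(D)=\sum_{t\in D}v_t$, with $0<\|v_t\|_2\le\Delta$. Given a unit vector $u$, any point can be rounded with an error vector $e$ such that $\|e\|_\infty\le1$ and $|\ip ue|\le1$. Indeed, it suffices to round the coordinates in turn, up or down, so that $u_ie_i$ opposes the sign of the sum of the previous terms.

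Take a finite $m^{-1/2}$-net of the unit sphere, and assign each record $t$ to a net point $u$ closest to $v_t/\|v_t\|_2$. Round the sum of each group with the rule for $u$, and add the results. The total error is bounded by a function of $m$. Adding a record $t$ changes the result by $v_t+e'-e$, where $e,e'$ are the errors of its group before and after. Since $|\ip{v_t}{e'-e}|\le4\Delta$, we get $\Delta_{f'}^2\le\Delta^2+8\Delta+4m$. Hence $\Delta_{f'}\le\Delta+6$ when $\Delta\ge m$, whereas \eqref{eq:upper} gives $\Delta+\sqrt m$.
\end{example}

\subsection{Reduction to rounding schemes}

\begin{definition}[Rounding scheme]
A \emph{$(\Delta,\Delta',\delta)$-scheme} is a sequence of maps $r_j:\R^m\to F$, $j\in\Z$, such that, for all $j,x,y$,
\[
\|r_j(x)-x\|\le\delta,\qquad\qquad \|x-y\|\le\Delta\ \Longrightarrow\ \|r_{j+1}(x)-r_j(y)\|\le\Delta'.
\]
\end{definition}

Given such a scheme, $f'(D)=r_{|D|}(f(D))$ implements any query of sensitivity at most $\Delta$, with error at most $\delta$ and sensitivity at most $\Delta'$. Our main theorem is the converse.

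\begin{theorem}\label{thm:main}
For every norm, every format and every $\Delta>0$, there is a query $f_*$ on a countable universe, with $\Delta_{f_*}\le\Delta$, such that the following holds. If $f_*$ has an implementation with error at most $\delta$ and sensitivity at most $\Delta'$, then a $(\Delta,\Delta',\delta)$-scheme exists.

Consequently, $\Delta^*$ is the infimum of the $\Delta'$ for which a $(\Delta,\Delta',\delta)$-scheme exists for some finite $\delta$, and every implementation of $f_*$ has sensitivity at least $\Delta^*$.
\end{theorem}

Near certain marked databases, $f_*$ is almost a sum. However, the vector contributed by a record is determined by its current rank in the database, and varies slowly with that rank. There are then no fixed groups of records whose sums could be rounded separately, as in Example~\ref{ex:sum}.

\begin{remark}\label{rem:finite}
The query $f_*$ is a sum of queries on disjoint finite universes. The proof shows that, given $\delta$ and $\Delta'<\Delta^*$, one of these already has no implementation with error at most $\delta$ and sensitivity at most $\Delta'$. For a prescribed error, the lower bounds therefore need neither infinitely many records nor unbounded answers.
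\end{remark}

A first consequence is that the implemented sensitivity does not tend to zero with the ideal one.

\begin{theorem}\label{thm:cover}
Every $(\Delta,\Delta',\delta)$-scheme with $\Delta>0$ has $\Delta'\ge\mu$. Hence $\Delta^*\ge\mu$ for every norm and every format.
\end{theorem}

\begin{proof}
Triangulate $\R^m$ periodically with simplices of diameter at most $\Delta$. Let $g$ agree with $r_0$ at the vertices and be affine on each simplex. The map $g$ is continuous and $g(x)-x$ is bounded. For any $z$, Brouwer's theorem applied to $x\mapsto z+x-g(x)$ therefore gives an $x$ with $g(x)=z$. Thus $z$ is a convex combination of points $r_0(y)$ with $\|x-y\|\le\Delta$. All of them are within $\Delta'$ of $r_1(x)\in F$, and so is $z$.
\end{proof}

\section{Application to fixed-point numbers}\label{sec:grid}

In this section $F=\Z^m$ and the norm is $L_p$. Other grid steps follow by scaling.

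\paragraph{Coarse precision.}
Let $[t]_j$ be the integer in $(t-1,t+1]$ that has the parity of $j$. We use the familiar identity $|a|+|b|=\max(|a+b|,|a-b|)$.

\begin{implementation}[Parity rounding]\label{imp:parity}
Let $j=|D|$. Group the coordinates of $f(D)$ in pairs, and replace each pair $(a,b)$ by the integer pair
\[
\Bigl(\tfrac12\bigl([a+b]_j+[a-b]_j\bigr),\ \tfrac12\bigl([a+b]_j-[a-b]_j\bigr)\Bigr).
\]
If $m$ is odd, round the last coordinate down.
\end{implementation}

Each pair moves by at most $1$ in $L_1$. For $p=1$ and even $m$, the error is thus at most $m/2=\mu$.

\begin{theorem}\label{thm:coarse}
Let $1\le p<\infty$ and $0<\Delta\le2^{1/p-1}$. Then $\Delta^*=\lceil m/2\rceil^{1/p}$, and Implementation~\ref{imp:parity} attains this value.
\end{theorem}

\begin{proof}
Between adjacent databases, each of $a+b$ and $a-b$ changes by at most $2^{1-1/p}\Delta\le1$. Its rounded value changes by an odd integer of absolute value less than $3$, that is, by $\pm1$. So exactly one coordinate of each pair changes, and it changes by $1$. An unpaired coordinate changes by at most $1$. This proves the upper bound.

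Conversely, $\|z\|_1\le\|z\|_p^p$ for integer vectors, and $\|x\|_p\le\|x\|_1$ for all vectors. A scheme for $L_p$ with parameters $\Delta,\Delta'$ is therefore a scheme for $L_1$ with parameters $\Delta,\lfloor(\Delta')^p\rfloor$. Theorem~\ref{thm:cover} gives $\lfloor(\Delta')^p\rfloor\ge m/2$, and we conclude by Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Arbitrary precision.}
Theorem~\ref{thm:cover} says nothing about the increase when $\Delta\ge\mu$, and Example~\ref{ex:sum} might suggest that it becomes independent of the dimension for large $\Delta$. For the worst query it does not.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $c>0$ such that, if $p=1$ and $m\ge3$, or if $p=2$ and $m\ge2$, then for every $\Delta>0$
\[
\Delta+c\,m^{1/p}\ \le\ \Delta^*\ \le\ \Delta+m^{1/p}.
\]
\end{theorem}

\begin{remark}
The restrictions on $m$ are necessary. If $\Delta$ is an even integer, then $|t-t'|\le\Delta$ implies $|[t]_0-[t']_0|\le\Delta$. There is thus no increase for such $\Delta$ when $m=1$, nor, by the identity above, when $p=1$ and $m=2$.
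\end{remark}

\section{Application to Euclidean lattices}\label{sec:lattice}

We now consider the constant in \eqref{eq:upper} when the precision is fine compared with the sensitivity.

\begin{theorem}\label{thm:sharp}
Let $F$ be a lattice of full rank in Euclidean $\R^m$, $m\ge2$, and define $\rho$ by $\lambda(\rho B)=\det F$. Then
\[
\liminf_{\Delta\to\infty}\,(\Delta^*-\Delta)\ \ge\ 2\rho .
\]
\end{theorem}

\paragraph{The plane.}
This is the setting of the bivariate Laplacian of \cite{GMP}. For the hexagonal lattice, $(\mu/\rho)^2=2\pi/\sqrt{27}$. For large $\Delta$, the optimal increase is therefore between $1.81\mu$ and $2\mu$.

\paragraph{High dimension.}
Rogers \cite{Rogers} proved that there are lattices with $(\mu/\rho)^m\le m^{\log_2\ln m+O(1)}$. For these, $\rho/\mu\to1$, and Theorems~\ref{thm:main} and~\ref{thm:sharp} give the following.

\begin{corollary}
For every $c<2$ there are a Euclidean lattice $F$, of covering radius $\mu$, and a query $f$ of finite sensitivity, such that every implementation of $f$ satisfies $\Delta_{f'}>\Delta_f+c\mu$.
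\end{corollary}

\section{Conclusion and future work}\label{sec:concl}

For the worst query, an implementation gains nothing from the database beyond the true answer and the number of records. In the settings of Theorems~\ref{thm:coarse} and~\ref{thm:uniform}, the increase that \cite{GMP} allows for nearest rounding can be reduced by at most a constant factor, whatever bounded error is tolerated. Its coefficient $2$ cannot be replaced by a smaller one valid for all formats. Two questions remain open.
\begin{itemize}
\item The finite queries of Remark~\ref{rem:finite} have the size of structural Ramsey numbers. We do not know whether databases of size polynomial in $m$ and in the error suffice.
\item On $\Z^m$ with large $\Delta$ we have not determined the best constant. For $p=2$ and $m\ge2$, Theorem~\ref{thm:sharp} places it between $\sqrt{2/(\pi e)}>0.48$ and $1$.
\end{itemize}

\appendix

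\section{Proof of the main theorem \ref{thm:main}}

We first treat finitely many answers, regarding an implementation as a coloring of the databases.

\begin{lemma}\label{lem:finite}
Let $P\subset\R^m$ be finite and nonempty, let $k,c\ge1$ be integers, and let $0<\Delta_0<\Delta$. There is a query $f$ on a finite universe, with $f(\emptyset)=0$ and $\Delta_f\le\Delta$, such that for every $c$-coloring $\chi$ of the databases there are $c$-colorings $r_0,\dots,r_k$ of $P$ with the following property. For all $0\le j<k$ and $x,y\in P$ with $\|x-y\|\le\Delta_0$, some $D\sim D'$ satisfy
\[
f(D)=x,\quad\chi(D)=r_{j+1}(x),\qquad f(D')=y,\quad\chi(D')=r_j(y).
\]
\end{lemma}

\begin{proof}
\emph{Parameters.} Choose $\tau>0$ with $(1+\tau)(\Delta_0+2\tau)+\tau\le\Delta$, and $R_0>0$ with $P\subseteq R_0B$. Let $\beta(t)$ be $1-\tau\ln(t/R_0)$ clipped to $[0,1]$, and put $\pi(x)=\beta(\|x\|)x$. The map $\pi$ fixes $P$, and its values have norm at most $R=R_0e^{1/\tau}$. It is $(1+\tau)$-Lipschitz, because for $0<\|x\|\le\|y\|$
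\[
\|\pi(x)-\pi(y)\|\le\|x-y\|+\tau\|x\|\ln(\|y\|/\|x\|)\le(1+\tau)\|x-y\|.
\]
Fix an integer $K\ge R/\tau$, and let $V=(P-P)\cap\Delta_0B$. Choose a sequence $w(0),w(1),\dots$ in $\Delta_0B$ with steps of norm at most $\tau/K^2$, which visits every $v\in V$ and pauses there: for some $i_v>2K+k$,
\[
w(i)=v\qquad\text{for } i_v-2K-k\le i\le i_v .
\]
This is possible because the ball is convex. Put $n=\max_v i_v$.

For finite subsets $S,D$ of an ordered set, let $\rk_S(t)=|\{s\in S:s<t\}|$ and
\[
\theta_S(D)=\sum_{t\in D}w(\rk_S(t))-\sum_{t\in S}w(\rk_S(t)).
\]
Each $\theta_S$ has sensitivity at most $\Delta_0$. The vectors $\theta_S(D)-\theta_S(M)$ and $\theta_M(D)$ are signed sums over $M\triangle D$, with ranks taken in $S$ and in $M$ respectively. These ranks differ by at most $|S\triangle M|$, so
\begin{equation}\label{eq:cocycle}
\|\theta_S(M)+\theta_M(D)-\theta_S(D)\|\le\frac{\tau}{K^2}\,|S\triangle M|\,|M\triangle D| .
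\end{equation}

\emph{Encoding the answers.} For $0\le j\le k$ and $x\in P$, let $A_{j,x}$ be the labelled set on $M=\{1,\dots,n+j\}$ in which $S$ has the label
\[
\ell(S)=x-\theta_S(M)\quad\text{if }|S|\ge n-2K,
\]
and is blank otherwise. Only finitely many labels are used, and $\ell(M)=x$.

We claim that, if $j<k$ and $v=x-y\in V$, then deleting $i_v$ from $A_{j+1,x}$ leaves a copy of $A_{j,y}$. Let $M$ be the underlying set of $A_{j+1,x}$ and $M'=M\setminus\{i_v\}$. A set $S\subseteq M'$ with $|S|\ge n-2K$ misses at most $2K+j$ elements of $M'$. Hence $i_v-2K-k\le\rk_S(i_v)<i_v$, and
\[
\ell(S)=x-w(\rk_S(i_v))-\theta_S(M')=y-\theta_S(M').
\]
Since $\theta$ is invariant under order isomorphisms, the claim follows.

Let $H$ be the concatenation of all the $A_{j,x}$, with all remaining subsets blank. Take as universe the labelled set $U$ given by Theorem~\ref{thm:ramsey}, with $N=n+k$, and write $\ell$ for its labels.

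\emph{Definition of the query.} Call $M\subseteq U$ \emph{marked} if it is isomorphic to some $A_{j,x}$, and in that case put $g_M(D)=\ell(M)+\theta_M(D)$. Suppose that $M,M'$ are marked and that $|M\triangle D|,|M'\triangle D|\le K$. Then $S=M\cap M'$ has at least $n-2K$ elements, so
\[
\ell(M)=\ell(S)+\theta_S(M),\qquad \ell(M')=\ell(S)+\theta_S(M').
\]
By \eqref{eq:cocycle}, $g_M(D)$ is within $\tau|M\setminus S|/K$ of $\ell(S)+\theta_S(D)$, and likewise for $M'$. As $|M\triangle M'|\le2K$, we obtain
\begin{equation}\label{eq:glue}
\|g_M(D)-g_{M'}(D)\|\le2\tau .
\end{equation}
For each $D\subseteq U$ choose a marked set $M(D)$ that minimizes $d(D)=|D\triangle M(D)|$, and define
\[
f(D)=\max\bigl(0,\,1-d(D)/K\bigr)\ \pi\bigl(g_{M(D)}(D)\bigr).
\]
On a copy of $A_{j,x}$ the value of $f$ is $x$. Also $f(\emptyset)=0$, because $n>K$.

Let $D\sim D'$, so that $|d(D)-d(D')|\le1$. If both distances are at least $K$, both answers are zero. Otherwise, say $d(D)<K$. Then $M(D)$ and $M(D')$ are both within distance $K$ of $D'$, and \eqref{eq:glue} gives $\|g_{M(D)}(D)-g_{M(D')}(D')\|\le\Delta_0+2\tau$. Hence
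\[
\|f(D)-f(D')\|\le(1+\tau)(\Delta_0+2\tau)+R/K\le\Delta .
\]

\emph{Extraction.} Given $\chi$, take the copy of $H$ provided by Theorem~\ref{thm:ramsey}. Let $r_j(x)$ be the common color of its subsets isomorphic to $A_{j,x}$. The claim above supplies the required $D$ and $D'$ inside this copy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge1$, let $P_k\subseteq kB$ be a finite $\Delta/(3k)$-net of $kB$, and put $\Delta_k=(1-1/(3k))\Delta$. Apply Lemma~\ref{lem:finite} to $P_k$ and $\Delta_k$, with $2k+1$ levels, which we number from $-k$ to $k$. Use one color for each point of $F\cap2kB$, and one extra color. We get queries $f_k$ on disjoint universes $U_k$. Define
\[
f_*(D)=\sum_kf_k(D\cap U_k).
\]
The sum is finite, $\Delta_{f_*}\le\Delta$, and $f_*$ agrees with $f_k$ on the subsets of $U_k$.

An implementation of $f_*$ gives, by restriction, an implementation $f'_k$ of each $f_k$ with error at most $\delta$ and sensitivity at most $\Delta'$. We use only this fact, which justifies Remark~\ref{rem:finite}. For $k\ge\delta$, color $D\subseteq U_k$ by $f'_k(D)$ if this point is in $2kB$, and by the extra color otherwise. The latter does not occur when $f_k(D)\in P_k$. The lemma thus gives maps $r^k_j:P_k\to F$ with
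\[
\|r^k_j(x)-x\|\le\delta,\qquad\|x-y\|\le\Delta_k\ \Longrightarrow\ \|r^k_{j+1}(x)-r^k_j(y)\|\le\Delta' .
\]
For $x\in\R^m$ and $k\ge\|x\|$, choose $q_k(x)\in P_k$ within $\Delta/(3k)$ of $(1-1/k)x$. Then $q_k(x)\to x$, and $\|x-y\|\le\Delta$ implies $\|q_k(x)-q_k(y)\|\le\Delta_k$. For fixed $j,x$, the points $r^k_j(q_k(x))$ are defined for large $k$ and lie in a finite subset of $F$. Let $r_j(x)$ be their limit along one fixed nonprincipal ultrafilter. Both inequalities pass to the limit, so $(r_j)$ is a $(\Delta,\Delta',\delta)$-scheme.
\end{proof}

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

Assume that $p=1$ and $m\ge3$, or that $p=2$ and $m\ge2$. Consider a $(\Delta,\Delta+\eta,\delta)$-scheme with $0\le\eta\le\Delta$. The format is arbitrary in the two lemmas. Let $\E$ be an invariant mean in the variables $(j,x)$, and write
\[
e(j,x)=r_j(x)-x,\qquad e_u=\ip ue,\qquad\nabla_ag(j,x)=g(j,x+a)-g(j,x).
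\]
The following notation lets us treat both norms together:
\[
\begin{array}{llll}
p=2:&\quad n_u=u,&\quad|a|=\|a\|_2,&\quad\gamma(t)=t^2/\Delta;\\
p=1:&\quad n_u=u/m,&\quad|a|=m\|a\|_\infty,&\quad\gamma(t)=0.
\end{array}
\]
For each direction $u$ we have $\ip u{n_u}=\|n_u\|=|n_u|=1$, and always $\|a\|\le|a|$.

\begin{lemma}\label{lem:slab}
Let $u$ be a direction, and let $A,A'$ be nonempty bounded sets with $v+A'-A\subseteq\Delta B$. Then
\[
\E\sup_{a\in A,\,a'\in A'}\ip u{r_j(x+a')-r_j(x+a)}\le\Delta+\eta-\ip uv .
\]
\end{lemma}

\begin{proof}
The functions $g^+(j,x)=\sup_{a'}\ip u{r_j(x+a')-x}$ and $g^-(j,x)=\inf_a\ip u{r_j(x+a)-x}$ are bounded. By the definition of a scheme, $g^+(j+1,x+v)-g^-(j,x)\le\Delta+\eta-\ip uv$. Take the mean and use its invariance.
\end{proof}

Let $0<t\le\Delta$. If $|a|\le t$ and $\ip ua\le0$, then $\|(\Delta-\gamma(t))n_u+a\|\le\Delta$. For $p=2$ this follows by squaring. For $p=1$ the coordinates keep the signs of $u$, so the norm is $\Delta+\ip ua$. Lemma~\ref{lem:slab} therefore gives
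\begin{equation}\label{eq:G}
\E\,G_{u,t}\le\eta+\gamma(t),\qquad\text{where}\quad G_{u,t}(j,x)=\sup_{|a|\le t,\ \ip ua\le0}\ip u{r_j(x+a)-r_j(x)}\ge0 .
\end{equation}
If $\ip ua=0$ and $|a|\le t$, the function $\nabla_ae_u$ is at most $G_{u,t}$ and has mean zero. Hence
\begin{equation}\label{eq:trans}
\E|\nabla_ae_u|\le2(\eta+\gamma(t))\qquad(\ip ua=0,\ |a|\le t\le\Delta).
\end{equation}
We also need to control $e_u$ along $n_u$. This is where the hypothesis on $m$ is used.

\begin{lemma}\label{lem:long}
Let $0<t\le\Delta$, and assume that $\Delta/t$ is a power of two if $p=1$. For every direction $u$,
\[
L(t):=\E|\nabla_{tn_u}e_u|=O\bigl(\eta+t(\eta/\Delta)^{1/4}\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Large steps.} Let $p=2$ and $\|v\|=\Delta$. Squaring $\|v+e(j+1,x+v)-e(j,x)\|\le\Delta+\eta$ and taking the mean, in which the cross term vanishes, gives $\E\|e(j+1,x+v)-e(j,x)\|^2\le3\eta\Delta$. Every vector of norm at most $2\Delta$ is a difference of two such $v$, so
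\begin{equation}\label{eq:large}
\E\|\nabla_ae\|\le4\sqrt{\eta\Delta}\qquad(p=2,\ \|a\|\le2\Delta).
\end{equation}
For $p=1$, both $e_u(j+1,x+\Delta n_u)-e_u(j,x)$ and $e_u(j,x)-e_u(j+1,x-\Delta n_u)$ are at most $\eta$. Thus $\nabla_{2\Delta n_u}e_u\le2\eta$, and, the mean being zero, $L(2\Delta)\le4\eta$.

\emph{Second differences.} Let $0<s\le\Delta$ and $\varphi(s)=\eta+\min(\gamma(s),\sqrt{\eta\Delta})$. Splitting a displacement into four equal steps, we get from \eqref{eq:trans} and \eqref{eq:large}, for every direction $u'$,
\begin{equation}\label{eq:phi}
\E|\nabla_ae_{u'}|=O(\varphi(s))\qquad(\ip{u'}a=0,\ |a|\le4s).
\end{equation}
We now choose directions $u^i$ and two vectors $a,a'$.
\begin{itemize}
\item For $p=2$, write $u=(u^1+u^2)/\sqrt2$ with $u^1,u^2$ orthonormal. Put $a=\sqrt2su^1$ and $a'=\sqrt2su^2$.
\item For $p=1$, partition the coordinates into three sets $I_1,I_2,I_3$, each of size at least $m/5$. Let $u^i$ equal $u$ on $I_i$ and $-u$ elsewhere, so that $u=-u^1-u^2-u^3$. Let $b_i$ equal $u/|I_i|$ on $I_i$ and zero elsewhere. Put $a=s(b_1+b_2)/2$ and $a'=s(b_1+b_3)/2$.
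\end{itemize}
In both cases $|a|,|a'|\le3s$, and each $u^i$ is orthogonal to $a$ or to $a'$. Difference operators commute, and each at most doubles the mean absolute value. So \eqref{eq:phi}, applied to the $u^i$, gives $\E|\nabla_a\nabla_{a'}e_u|=O(\varphi(s))$.

Moreover $\ip ua=\ip u{a'}=s$. Hence \eqref{eq:phi} applies to $u$ with the displacements $a-sn_u$ and $a'-sn_u$. In the identity
\[
\nabla_a\nabla_{a'}-\nabla_{sn_u}^2=(\nabla_a-\nabla_{sn_u})\nabla_{a'}+\nabla_{sn_u}(\nabla_{a'}-\nabla_{sn_u}),
\]
the two operators in parentheses are translates of $\nabla_{a-sn_u}$ and $\nabla_{a'-sn_u}$. We conclude that $\E|\nabla_{sn_u}^2e_u|=O(\varphi(s))$.

\emph{Doubling.} Since $2\nabla_b=\nabla_{2b}-\nabla_b^2$, we have
\[
\frac{L(s)}s\le\frac{L(2s)}{2s}+O\Bigl(\frac{\varphi(s)}s\Bigr).
\]
Apply this for $s=t,2t,4t,\dots$ until reaching $T\in(\Delta,2\Delta]$. If $p=1$ then $T=2\Delta$, so in both cases the first step gives $L(T)/T=O(\sqrt{\eta/\Delta})$. The sum of the $\eta/s$ is at most $2\eta/t$. The terms $\min(s/\Delta,\sqrt{\eta\Delta}/s)$ form two geometric progressions, each bounded by $(\eta/\Delta)^{1/4}$. The lemma follows.
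\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
The upper bound is \eqref{eq:upper}. If $\Delta\le m^{1/p}/4$, the lower bound follows from Theorem~\ref{thm:cover}. Assume that $\Delta>m^{1/p}/4$. By Theorem~\ref{thm:main}, it suffices to show that $\eta\ge c\,m^{1/p}$ for a scheme as above with $F=\Z^m$. Indeed, a negative excess can be raised to zero, and an excess greater than $\Delta$ is already large enough.

Let $k\ge2$ be a power of two, to be fixed below. Choose $t$ such that $\Delta/t$ is a power of two and $t\le\min(m^{1/p},\Delta/k^2)<2t$. Let $A$ be the cube centered at $0$ with side $tm^{-1/p}\le1$. Its points satisfy $|a|\le t/2$.

For fixed $(j,x)$, let $W$ be the closed convex hull of the vectors $\nabla_ae(j,x)$, $a\in A$. Since $\nabla_ae\equiv-a$ modulo $\Z^m$, the image of $W$ in $\R^m/\Z^m$ contains that of $-A$. Hence $\lambda(W)\ge\lambda(A)$. For both norms $\lambda(B)^{1/m}\le6m^{-1/p}$, so \eqref{eq:mink} gives
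\begin{equation}\label{eq:width}
\operatorname*{avg}_u\ \E\sup_{a\in A}\nabla_ae_u\ \ge\ t/6 .
\end{equation}
The mean commutes with the average because the supremum is Lipschitz in $u$, uniformly in $(j,x)$.

On the other hand, fix $u$ and $a\in A$, and let $s$ be the least multiple of $t/k$ with $s\ge\ip ua$. Then $|s|\le t/2$, $|a-sn_u|\le t$ and $-t/k<\ip u{a-sn_u}\le0$. Therefore
\[
\nabla_ae_u(j,x)\le t/k+G_{u,t}(j,x+sn_u)+|\nabla_{sn_u}e_u(j,x)| .
\]
We bound the last two terms by their sums over the $k+1$ possible values of $s$. By \eqref{eq:G}, the inequality $\gamma(t)\le t/k^2$ and Lemma~\ref{lem:long},
\[
\E\sup_{a\in A}\nabla_ae_u\le\frac tk+(k+1)\Bigl(\eta+\frac t{k^2}+kL(t/k)\Bigr)
=t\cdot O\Bigl(\frac1k+k^2\frac\eta t+k\Bigl(\frac\eta t\Bigr)^{1/4}\Bigr).
\]
For a sufficiently large absolute constant $k$, comparison with \eqref{eq:width} bounds $\eta/t$ from below by a positive absolute constant. Since $t>m^{1/p}/(8k^2)$, this proves the theorem.
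\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

Fix $\eta>0$, and suppose that $(\Delta_n,\Delta_n+\eta,\delta_n)$-schemes exist with $\Delta_n\to\infty$. By Theorem~\ref{thm:main}, it suffices to prove that $\eta\ge2\rho$. Fix an integer $q\ge1$ and let $Q=\frac1qF$.

\begin{lemma}\label{lem:limit}
There is a random function $\xi:Q\to Q$ such that:
\begin{enumerate}
\item[(i)] $\xi(0)=0$, $\xi(a)\in F-a$, and $\xi(\cdot+b)-\xi(b)$ has the law of $\xi$ for every $b\in Q$;
\item[(ii)] $C:=\sup_a\E\|\xi(a)\|$ is finite;
\item[(iii)] for every unit vector $u$ and $\tau>0$, the oscillation of $\ip u\xi$ on $\{a\in Q:|\ip ua|\le\tau\}$ has expectation at most $\eta+4\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the $n$-th scheme, each function $\nabla_ae$, $a\in Q$, takes finitely many values, all in $F-a$. The mean thus gives these functions consistent finite-dimensional distributions. They define a random function $\xi_n$ satisfying (i).

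For $a\ne0$, expand $\xi_n(a)$ in an orthonormal basis containing $a/\|a\|$. By \eqref{eq:trans} and Lemma~\ref{lem:long}, $\limsup_n\E\|\xi_n(a)\|=O(m\eta)$. The laws of the $\xi_n$ are therefore tight in $Q^Q$. Let $\xi$ be a limit in distribution along a subsequence. It satisfies (i), and also (ii) by Fatou's lemma.

Let $A$ be a finite nonempty subset of the slab in (iii). Lemma~\ref{lem:slab} applies with $A'=A$ and $v=(\Delta_n-2\tau-o(1))u$. Passing from $r_j$ to $e$ adds at most $2\tau$, so the expected oscillation of $\ip u{\xi_n}$ on $A$ is at most $\eta+4\tau+o(1)$. Fatou's lemma, followed by monotone convergence in $A$, gives (iii).
\end{proof}

We next show that every value of $\xi$ recurs near almost every line. The spectral argument is in the spirit of Pugh and Shub \cite{PS}.

\begin{lemma}\label{lem:recur}
Almost every unit vector $v$ has the following property. For all $a\in Q$ and $\tau>0$, there is almost surely a point $b\in Q$ within $\tau$ of the line $\R v$ such that $\xi(b)=\xi(a)$.
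\end{lemma}

\begin{proof}
Let $F^*$ be the dual lattice. For a finitely supported function $\alpha$ on $F$ and $\omega\in\R^m/F^*$, put
\[
\hat\alpha(\omega)=\sum_z\alpha(z)e^{-2\pi i\ip\omega z},\qquad N_y(\alpha)=\sum_{z:\,\xi(z)=y}\alpha(z).
\]
By (i), $\Pr[\xi(z)=\xi(z')]$ depends only on $z-z'$. The associated quadratic form is $\E\sum_y|N_y(\alpha)|^2\ge0$. Bochner's theorem gives a probability measure $\sigma$ on $\R^m/F^*$ with
\[
\E|N_0(\alpha)|^2\le\E\sum_y|N_y(\alpha)|^2=\int|\hat\alpha|^2\,d\sigma .
\]
Hence, for all sequences $\alpha_T$ such that $\hat\alpha_T\to\mathbf 1_{\{0\}}$ in $L^2(\sigma)$, the variables $N_0(\alpha_T)$ converge in $L^2$ to one and the same variable $N$.

\emph{The limit is positive.} Let $\Gamma_T$ be the set of points of $F$ whose coordinates in a fixed basis lie in $[-T,T]$. The uniform distributions $\alpha_T$ on $\Gamma_{2T}$ form a sequence as above. Given $s>0$, call $z\in\Gamma_T$ \emph{rare} if the value $\xi(z)$ occurs at most $s|\Gamma_{2T}|$ times in $z+\Gamma_{2T}$. By (i), each $z$ is rare with probability $\Pr[N_0(\alpha_T)\le s]$. As $z+\Gamma_{2T}$ contains $\Gamma_T$, each value is taken by at most $s|\Gamma_{2T}|\le2^ms|\Gamma_T|$ rare points. Treating the values of norm greater than $R$ by (ii), we obtain
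\[
\Pr[N_0(\alpha_T)\le s]\le C/R+2^ms\,|F\cap RB| .
\]
Letting $T\to\infty$, then $s\to0$, then $R\to\infty$, shows that $N>0$ almost surely.

\emph{Averaging near a line.} For each $\omega$, almost every $v$ is orthogonal to no nonzero element of the countable set $\omega+F^*$. By Fubini's theorem, almost every $v$ has this property for $\sigma$-almost every $\omega$. Fix such a $v$. Let $\psi\ge0$ be smooth, supported in $\tau B$, with integral $1$, and put
\[
\alpha_T(z)=\frac{\det F}T\int_0^T\psi(z+a-tv)\,dt .
\]
Poisson summation gives
\[
\hat\alpha_T(\omega)=\sum_{\zeta\in\omega+F^*}\hat\psi(\zeta)\,\frac1T\int_0^Te^{2\pi i\ip\zeta{a-tv}}\,dt .
\]
Since $\hat\psi$ decays rapidly, these functions are uniformly bounded. By the choice of $v$, they converge $\sigma$-almost everywhere to $\mathbf 1_{\{0\}}$. Thus $N_0(\alpha_T)\to N>0$. Almost surely, then, some $z\in F$ has $\xi(z)=0$ and $z+a$ within $\tau$ of $\R v$. By (i) the same holds for $\xi(\cdot+a)-\xi(a)$, and we take $b=z+a$.
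\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $A$ be a set of representatives of the finite group $Q/F$, and let $W$ be the convex hull of $\xi(A)$. In a uniformly random orthonormal pair $(u,v)$, the vector $v$ is uniform. So almost every $u$ is orthogonal to some $v$ that satisfies Lemma~\ref{lem:recur}. For such a $u$ and any $\tau>0$, all the values in $\xi(A)$ almost surely occur in the slab $|\ip ua|\le\tau$. By (iii), the expected width of $W$ in the direction $u$ is at most $\eta$.

By (i), $\xi(A)+F=Q$. The covering radius of $Q$ is $\mu/q$, so the translates by $F$ of $W+(\mu/q)B$ cover $\R^m$. This set thus has volume at least $\det F$, and by \eqref{eq:mink} its average width is at least $2\rho$. Taking expectations gives $\eta+2\mu/q\ge2\rho$. Since $q$ is arbitrary, $\eta\ge2\rho$.
\end{proof}

\end{document}
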